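\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\F}{\mathscr{F}}
\allowdisplaybreaks

\begin{document}
\title{Exact Service Rates of Systematic Linear Codes beyond the Strength of the Dual Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a systematic linear code of length $n$ and dual distance $d^\perp\ge3$, the aggregate service rate of $t$ data objects is at most $t+(n-t)/(d^\perp-1)$. Suppose that the minimum-weight dual codewords support a $\tau$-design and that $t\le n-d^\perp+1$. Yadav, Choudhary and Bhaintwal proved that the bound is attained when $t\le\tau-1$. We show that the admissible number of objects grows linearly with the length. For $\tau\ge3$, the bound is attained whenever $t\le 1+(n-d^\perp)/(d^\perp-2)^2$, and in this range we determine all achievable demand vectors on the $t$ objects. This gives the entire service rate region of every such code that is sufficiently long in terms of $d^\perp\ge4$, over any finite field. For $\tau\ge4$, the bound is attained whenever $t\le \tau n/(128d^\perp)$. The proofs rest on a fractional matching property of designs. For that property, over all designs with repeated blocks allowed, the first range is exact for infinitely many lengths at each block size at least four, and the second has the optimal order.
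\end{abstract}

\section{Introduction}
In a coded storage system, a request for a data object can be answered by a server that holds the object or by a group of servers from which it can be decoded. This freedom helps when some objects are in high demand, but a decoded request occupies several servers at once. The \emph{service rate region} (SRR) records which combinations of request rates can be met without overloading a server \cite{Aktas,Polytope}.

Kazemi \emph{et al.} \cite{Combit} expressed the allocation of requests as a fractional matching problem. Exact regions and bounds have been obtained for particular families, among them simplex, MDS and Reed--Muller codes \cite{Aktas,Geo,LyH,LyHS,Yu}. For a general systematic code of length $n$ and dual distance $d^\perp$, the First Dual Distance Bound of Alfarano, Ravagnani and Soljanin \cite{Alfarano} gives a polytope containing the SRR. It implies that the aggregate rate of any $t$ objects is at most
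\begin{equation}\label{eq:intro}
t+\frac{n-t}{d^\perp-1}.
\end{equation}

Combinatorial designs provide cases of equality. Ly and Soljanin \cite{Ly} showed for binary codes that \eqref{eq:intro} is attained for $t=1$ if the minimum-weight dual codewords support a $2$-design. Choudhary, Yadav and Bhaintwal \cite{PCM} obtained further results for a single object, including the $q$-ary case. The work closest to ours is that of Yadav, Choudhary and Bhaintwal \cite[Thm.~3]{YCB}. They proved that a $\tau$-design gives equality for
\begin{equation}\label{eq:old}
t\le\min\{\tau-1,\ n-d^\perp+1\}.
\end{equation}
Their allocation gives the same weight to all the nonsystematic recovery sets that it uses, and each additional object requires one more unit of strength. Many families of codes support $3$-designs \cite{DingLi,Ding,Liu}, and some support $4$-designs \cite{Tang}, but for them \eqref{eq:old} covers only two or three objects. The scarcity of stronger designs is named in \cite{YCB} as a limitation of the approach.

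We show that, with unequal weights, strength three already suffices for a number of objects proportional to $n$ when $d^\perp$ is fixed. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} proves the following results for a systematic code whose minimum-weight dual codewords support a $\tau$-design.
\begin{itemize}
\item If $\tau\ge3$ and $t\le1+(n-d^\perp)/(d^\perp-2)^2$, then \eqref{eq:intro} is attained. In fact, every demand vector on the $t$ objects that obeys the First Dual Distance Bound is achievable (Theorem~\ref{thm:three}).
\item If $\tau\ge3$, $d^\perp\ge4$ and $n\ge3(d^\perp-2)^{2d^\perp-2}$, then that bound describes the entire SRR. For $d^\perp=4$, it is enough that $n\ge20$ (Theorem~\ref{thm:long}).
\item If $\tau\ge4$ and $t\le\min\{\tau n/(128d^\perp),\,n-d^\perp+1\}$, then \eqref{eq:intro} is attained (Corollary~\ref{cor:all}). Theorems~\ref{thm:four} and~\ref{thm:five} give better constants, and the latter also determines the achievable vectors in its range when $\tau\ge5$.
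\end{itemize}
These ranges exceed \eqref{eq:old} when $n$ is large compared with $d^\perp$. Theorem~\ref{thm:sharp} shows that the design property alone cannot give a larger range in the first result, or a larger order in the third. Its designs may have repeated blocks, and we do not claim that they arise from codes. Obstructions that do arise from codes are given in Examples~\ref{ex:simplex} and~\ref{ex:inv}. Section~\ref{sec:app} determines the entire SRR of several families of BCH-related and near-MDS codes, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries and Notation}\label{sec:prelim}
Write $[n]=\{1,\dots,n\}$. Throughout, $\C$ is an $[n,k]$ linear code over $\mathbb F_q$ with $k<n$ and with dual distance $\omega=d^\perp\ge3$. Its generator matrix $G$ is systematic, so the columns satisfy $G^{(i)}=\mathbf e_i$ for $i\in[k]$. A set $R\subseteq[n]$ is a \emph{recovery set} for object $i$ if the columns indexed by $R$ span a space containing $\mathbf e_i$.

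\begin{definition}[\cite{Aktas,Polytope}]
A vector $\boldsymbol\lambda\in\mathbb R_{\ge0}^k$ is \emph{achievable} if each $\lambda_i$ can be split into nonnegative rates on the minimal recovery sets for object $i$ so that, for every server, the rates on the sets containing it sum to at most $1$. The SRR $\Lambda$ is the set of achievable vectors.
\end{definition}

The set $\Lambda$ is convex and is closed under decreasing coordinates. For a nonempty $I\subseteq[k]$, let $\Lambda_I$ consist of the achievable vectors supported on $I$, and let $(\sum_{i\in I}\lambda_i)^*$ be the maximum of $\sum_{i\in I}\lambda_i$ over $\Lambda$. Let $D_I$ be the set of $\boldsymbol\lambda\in\mathbb R^k_{\ge0}$ supported on $I$ that satisfy
\begin{equation}\label{eq:DDB}
\sum_{i\in I}\Big(\min\{\lambda_i,1\}+(\omega-1)\max\{\lambda_i-1,0\}\Big)\le n .
\end{equation}

\begin{definition}
Let $1\le\tau\le\omega<n$ and $\mu\ge1$. A $\tau$-$(n,\omega,\mu)$ \emph{design} is a multiset of $\omega$-subsets of an $n$-set, called blocks, such that each $\tau$-subset lies in exactly $\mu$ blocks. The number $\tau$ is its \emph{strength}. We say that $\C$ \emph{has a dual $\tau$-design} if there is a $\tau$-design on $[n]$ whose blocks are supports of minimum-weight codewords of $\C^\perp$.
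\end{definition}

We do not require every such support to be a block. A $\tau$-design is also a design of each smaller positive strength. For $\tau\ge2$, deleting a point $i$ from the blocks that contain it gives the \emph{derived design} at $i$, with parameters $(\tau-1)$-$(n-1,\omega-1,\mu)$ \cite[Chap.~2]{MS}.

A \emph{fractional perfect matching} of a family $\F$ of $r$-subsets of $U$ is a nonnegative weighting of $\F$ in which each point of $U$ receives total weight $1$. Its weights sum to $|U|/r$. For a family of blocks $\B$ on $[n]$ and $i\in J\subseteq[n]$, put
\[
\F_{J,i}=\{B\setminus\{i\}: B\in\B,\ B\cap J=\{i\}\},\qquad \F_J=\bigcup_{i\in J}\F_{J,i}.
\]
Both are regarded as families on $[n]\setminus J$.

For $g:U\to\mathbb R$ and $A\subseteq U$, write $g(A)=\sum_{x\in A}g(x)$. Let $W(U)$ be the space of functions with $g(U)=0$. Inner products and norms are taken with respect to counting measure.

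\begin{lemma}\label{lem:sep}
Let $1\le r\le|U|$ and $|U|\ge2$. If a family $\F$ of $r$-subsets of $U$ has no fractional perfect matching, then some nonzero $g\in W(U)$ satisfies $g(F)>0$ for all $F\in\F$.
\end{lemma}
\begin{proof}
This is trivial if $\F$ is empty. Otherwise, the constant vector with entries $r/|U|$ lies outside the convex hull of the incidence vectors of $\F$. Strict separation gives $g$ with $g(F)>rg(U)/|U|$ for all $F\in\F$. Subtract the mean of $g$.
\end{proof}

A random subset $Y$ of $U$ is \emph{$\ell$-balanced} if, for $|T|\le\ell$, the probability $\Pr(T\subseteq Y)$ depends only on $|T|$. For example, a uniformly chosen block of a $\tau$-design is $\tau$-balanced. A function of $Y$ has \emph{degree at most $\ell$} if it is a polynomial of degree at most $\ell$ in the indicators $\mathbf 1_{x\in Y}$. Thus $|Y|$ and $g(Y)$ have degree at most one. Applying an independent uniform permutation of $U$ to $Y$ preserves $|Y|$ and the probabilities above. This gives the following principle.
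\begin{itemize}
\item[(P)] If $Y$ is $\ell$-balanced, then the expectation of a function of degree at most $\ell$ may be computed as though $Y$ were uniformly distributed given its size.
\end{itemize}

\begin{lemma}\label{lem:mom}
Let $|U|=u\ge3$, let $A$ be a uniformly random $y$-subset of $U$, and put $p=y/u$. For $g,z\in W(U)$ and $x\in U$, we have $\E g(A)=0$ and
\begin{align}
\E[g(A)z(A)]&=\frac{y(u-y)}{u(u-1)}\langle g,z\rangle,\qquad \E[g(A)^2]\le p\|g\|_2^2,\label{eq:m2}\\
\E[\mathbf 1_{x\in A}\,z(A)^2]&\le p\big(z(x)^2+p\|z\|_2^2\big),\label{eq:m3}\\
\E[z(A)^4]&\le p\|z\|_4^4+3p^2\|z\|_2^4.\label{eq:m4}
\end{align}
\end{lemma}
\begin{proof}
We may assume $y\ge1$. The mean and \eqref{eq:m2} follow by expansion. Given $x\in A$, the rest of $A$ is a uniform $(y-1)$-subset of $U\setminus\{x\}$. Hence $z(A)$ has conditional mean $z(x)(u-y)/(u-1)$ and conditional variance at most $\frac{y-1}{u-1}\|z\|_2^2\le p\|z\|_2^2$. This proves \eqref{eq:m3}.

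By \cite[Thm.~4]{Hoeffding}, the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. With replacement, the fourth moment is $y\|z\|_4^4/u+3y(y-1)\|z\|_2^4/u^2$, which gives \eqref{eq:m4}.
\end{proof}

\section{Exact Service Rates for Large Subsets of Data Objects}\label{sec:main}
We begin by reducing attainability to the existence of fractional perfect matchings. Part (a) of the next lemma is the First Dual Distance Bound \cite[Thm.~IV.6]{Alfarano} and its subset form \cite[Thm.~2]{YCB}. We repeat the short proof because we need the case of equality.

\begin{lemma}\label{lem:crit}
Let $\B$ be the set of all supports of minimum-weight codewords of $\C^\perp$, and let $i\in J\subseteq[k]$.
\begin{enumerate}
\item[(a)] We have $\Lambda_J\subseteq D_J$ and $(\sum_{j\in J}\lambda_j)^*\le|J|+\frac{n-|J|}{\omega-1}$.
\item[(b)] The last inequality is an equality if and only if $\F_J$ has a fractional perfect matching.
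\item[(c)] The vector $\mathbf v_{J,i}=\sum_{j\in J}\mathbf e_j+\frac{n-|J|}{\omega-1}\mathbf e_i\in D_J$ is achievable if and only if $\F_{J,i}$ has a fractional perfect matching.
\end{enumerate}
\end{lemma}
\begin{proof}
A minimal recovery set $R\ne\{j\}$ for object $j$ omits $j$, and $R\cup\{j\}$ is the support of a dual codeword. Thus $|R|\ge\omega-1$, and the sets attaining this size are exactly the sets $B\setminus\{j\}$ with $j\in B\in\B$.

In an allocation for $\boldsymbol\lambda$, let $x_j\le\min\{\lambda_j,1\}$ be the rate on $\{j\}$. Summing the loads of all servers gives
\begin{align*}
n&\ge\sum_{j\in J}\big(x_j+(\omega-1)(\lambda_j-x_j)\big)
\ge\sum_{j\in J}\big((\omega-1)\lambda_j-(\omega-2)\min\{\lambda_j,1\}\big)\\
&\ge(\omega-1)\sum_{j\in J}\lambda_j-(\omega-2)|J|.
\end{align*}
This proves (a). Suppose that equality holds throughout. Then $x_j=1$ for $j\in J$, every server is full, and every other set in use serves an object of $J$ and has size $\omega-1$. These sets avoid $J$, so their rates form a fractional perfect matching of $\F_J$. If $\boldsymbol\lambda=\mathbf v_{J,i}$, they all belong to $\F_{J,i}$.

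Conversely, such a matching, together with rate $1$ on each $\{j\}$ for $j\in J$, is a feasible allocation with the required rates.
\end{proof}

\begin{lemma}\label{lem:region}
Let $I\subseteq[k]$ be nonempty. If $\mathbf v_{J,i}$ is achievable for all $i\in J\subseteq I$, then $\Lambda_I=D_I$.
\end{lemma}
\begin{proof}
Let $\boldsymbol\lambda\in D_I$. If no coordinate exceeds $1$, the systematic servers suffice. Otherwise, choose a random $J\subseteq I$ with $\Pr(j\in J)=\min\{\lambda_j,1\}$. Independently, choose $i$ with probability proportional to $\max\{\lambda_i-1,0\}$. Then $i\in J$ with probability one, so $\E\mathbf v_{J,i}\in\Lambda$ by convexity. For $j\in I$, the $j$th coordinate of this vector is
\[
\min\{\lambda_j,1\}+\Pr(i=j)\,\frac{n-\E|J|}{\omega-1},
\]
which is at least $\lambda_j$ by \eqref{eq:DDB}. Hence $\boldsymbol\lambda\in\Lambda_I$.
\end{proof}

The next lemma is the count on which the proof of \cite[Thm.~3]{YCB} rests.

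\begin{lemma}\label{lem:small}
In a $\tau$-$(n,\omega,\mu)$ design, $\F_{J,i}$ has a fractional perfect matching whenever $|J|\le\min\{\tau-1,n-\omega+1\}$.
\end{lemma}
\begin{proof}
Let $x\notin J$ and let $B$ be a uniform block. The indicator of the event that $B\cap J=\{i\}$ and $x\in B$ has degree at most $|J|+1\le\tau$. By (P), this event has probability $\binom{n-|J|-1}{\omega-2}/\binom n\omega$, which is positive and independent of $x$. Equal weights on the blocks therefore give the matching.
\end{proof}

For larger $J$, different servers may lie in different numbers of usable blocks. We then obtain the weights indirectly, by excluding the function in Lemma~\ref{lem:sep}. For strength three it is enough to sum over the blocks through an extreme point of that function. Sums of this kind also appear in the work of Huang and Sudakov \cite{HS} on nonnegative edges in hypergraphs with equal codegrees.

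\begin{theorem}\label{thm:three}
Suppose that $\C$ has a dual $3$-design. Let $I\subseteq[k]$ have cardinality $t$, where
\begin{equation}\label{eq:three}
1\le t\le1+\frac{n-\omega}{(\omega-2)^2}.
\end{equation}
Then $\Lambda_I=D_I$. In particular,
\begin{equation}\label{eq:agg}
\Big(\sum_{i\in I}\lambda_i\Big)^*=t+\frac{n-t}{\omega-1}.
\end{equation}
\end{theorem}
\begin{proof}
Fix $i\in J\subseteq I$. By Lemmas~\ref{lem:crit} and~\ref{lem:region}, it suffices to find a fractional perfect matching of $\F_{J,i}$. The derived design at $i$ is a $2$-$(v,r,\mu)$ design with $v=n-1$ and $r=\omega-1$. Put $S=J\setminus\{i\}$, $s=|S|$ and $U=[n]\setminus J$. Then $\F_{J,i}$ consists of the derived blocks that avoid $S$. Each point lies in $\mu_1=\mu(v-1)/(r-1)$ derived blocks, and \eqref{eq:three} gives
\begin{equation}\label{eq:dom}
\mu_1-\mu=\frac{\mu(v-r)}{r-1}\ge\mu s(r-1).
\end{equation}

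Suppose that there is no matching. Take $g\in W(U)$ from Lemma~\ref{lem:sep} and extend it by zero on $S$. Let $x\in U$ minimize $g$, so that $g(x)<0$. Summing over the derived blocks through $x$, we get
\[
\sum_{B\ni x}g(B)=\mu_1g(x)+\mu\sum_{y\ne x}g(y)=(\mu_1-\mu)g(x).
\]
At most $\mu s<\mu_1$ of these blocks meet $S$. Each block that meets $S$ has at most $r-1$ points in $U$, and so satisfies $g(B)\ge(r-1)g(x)$. At least one block through $x$ therefore avoids $S$, and by \eqref{eq:dom},
\[
\sum_{B\ni x,\ B\cap S=\emptyset}g(B)\le\big(\mu_1-\mu-\mu s(r-1)\big)g(x)\le0.
\]
Every term on the left is positive, a contradiction.
\end{proof}

A dual $3$-design also forces the dimension to be small compared with the length. For long codes, \eqref{eq:three} therefore holds with $I=[k]$. The dimension estimate below uses the random ordering method that Tamo, Barg and Frolov \cite{TBF} applied to codes with disjoint recovery sets.

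\begin{theorem}\label{thm:long}
Suppose that $\C$ has a dual $3$-design and $\omega\ge4$. If $n\ge3(\omega-2)^{2\omega-2}$, or if $\omega=4$ and $n\ge20$, then $\Lambda=D_{[k]}$, and \eqref{eq:agg} holds for every nonempty $I\subseteq[k]$.
\end{theorem}
\begin{proof}
Put $\kappa=\omega-2$. By Theorem~\ref{thm:three}, we need only show that $k-1\le(n-\omega)/\kappa^2$.

For $x\ne1$, consider the sets $B\setminus\{1,x\}$, where $B$ is a block containing $1$ and $x$. There are $\mu(n-2)/\kappa$ of them, and each of the other $n-2$ points lies in $\mu$ of them. A maximal disjoint subfamily with $M$ members meets all these sets, and it meets at most $M\kappa\mu$ of them. Hence $M\ge(n-2)/\kappa^2$.

Give the coordinates $2,\dots,n$ independent uniform labels in $[0,1]$. List coordinate $1$ first and the others by increasing label. Exactly $k$ columns lie outside the span of their predecessors. Column $x$ is not one of them if one of its $M$ disjoint sets precedes it entirely. The probability that it is one of them is thus at most
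\[
\int_0^1(1-p^\kappa)^M\,dp\le\int_0^\infty e^{-Mp^\kappa}\,dp=\Gamma(1+1/\kappa)M^{-1/\kappa}\le M^{-1/\kappa}.
\]
It follows that $k-1\le(n-1)\big(\kappa^2/(n-2)\big)^{1/\kappa}$. This is at most $(n-\omega)/\kappa^2$ provided that
\[
n-2\ge\kappa^{2\kappa+2}\Big(1+\frac{\kappa+1}{n-\omega}\Big)^{\kappa}.
\]
If $n\ge3\kappa^{2\kappa+2}$, then $n-2\ge n-\omega\ge2\kappa^{2\kappa+2}\ge2\kappa(\kappa+1)$. The last factor is then at most $e^{1/2}<2$, and the inequality holds.

Now let $\omega=4$. Let $A_j$ be the set of coordinates whose columns lie in the span of $\mathbf e_1,\dots,\mathbf e_j$. For $1\le j<k$, the blocks $\{1,j+1,x,x'\}$ define the edges $xx'$ of a $\mu$-regular multigraph on $[n]\setminus\{1,j+1\}$. The dependence on a block has four nonzero coefficients, so all neighbours of $A_j\setminus\{1\}$ lie in $A_{j+1}\setminus(A_j\cup\{j+1\})$. By regularity, there are at least $|A_j|-1$ such neighbours. Thus $|A_{j+1}|\ge2|A_j|$, and $n\ge2^{k-1}$. The required inequality is $n\ge4k$. It follows from $n\ge20$ if $k\le5$, and from $2^{k-1}\ge4k$ if $k\ge6$.
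\end{proof}

We now turn to strength at least four, where the denominator in \eqref{eq:three} can be made linear in $\omega$. The next lemma is a form of the fourth moment method of Berger \cite{Berger}; see Garnett \cite{Garnett} for related estimates on bounded $4$-wise independent variables. The function in Lemma~\ref{lem:sep} may have a few very large values. We therefore split it into an $\ell^2$ part and an $\ell^1$ part, as is usual in Rosenthal-type inequalities \cite{JS}.

\begin{lemma}\label{lem:key}
Let $2\le r<u=|U|$, and let $\F$ be a family of $r$-subsets of $U$ with no fractional perfect matching. Let $Y$ be a $3$-balanced random subset of $U$ such that $|Y|\le r$, and $Y\in\F$ whenever $|Y|=r$. Put $\rho=r/u$ and $\eta=\E[r-|Y|]$. Then there are $h,z\in W(U)$ with
\begin{equation}\label{eq:norms}
\rho\|h\|_2^2\le1,\qquad\rho\|z\|_2^2\le1,\qquad\|z\|_\infty\le2
\end{equation}
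such that
\begin{equation}\label{eq:key}
(1-\eta/r)^2(1-\rho)^2\le\eta\,\max\big\{5,\ \E[|h(Y)|\,z(Y)^2]\big\}.
\end{equation}
If $Y$ is $4$-balanced, the right-hand side equals $5\eta$.
\end{lemma}
\begin{proof}
Let $K$ be the convex hull of the two sets
\[
\{h\in W(U):\rho\|h\|_2^2\le1\}\quad\text{and}\quad\{f\in W(U):\rho\|f\|_1\le1\}.
\]
It is a compact convex neighbourhood of $0$ in $W(U)$. Take $g$ from Lemma~\ref{lem:sep}, multiplied by a positive number so that it lies on the boundary of $K$. Then $g$ is a convex combination of some $h$ in the first set and some $f$ in the second.

A supporting hyperplane at $g$ gives $z\in W(U)$ with $\rho\langle g,z\rangle=1$ and $\rho\langle g',z\rangle\le1$ for all $g'\in K$. Taking $g'=z/(\sqrt\rho\,\|z\|_2)$ shows that $\rho\|z\|_2^2\le1$. Taking $g'=(\mathbf 1_{\{x\}}-\mathbf 1_{\{y\}})/(2\rho)$ shows that $z(x)-z(y)\le2$ for all $x,y$. Since $z$ sums to zero, \eqref{eq:norms} follows.

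Put $X=g(Y)$, $Z=z(Y)$ and $N=r-|Y|$. By (P) and \eqref{eq:m2},
\begin{equation}\label{eq:corr}
\E[XZ]=\frac1\rho\,\E\,\frac{|Y|(u-|Y|)}{u(u-1)}\ge(1-\eta/r)(1-\rho).
\end{equation}
The principle (P) also gives $\E X=\E[NX]=0$. The nonnegative variable $|X|-X$ vanishes when $N=0$, so it is at most $N(|X|-X)$. Therefore $\E|X|\le\E[N|X|]$.

Applying (P) to functions of degree at most three, we find
\[
\E[N|f(Y)|]\le\sum_x|f(x)|\,\E[N\mathbf 1_{x\in Y}]\le\rho\|f\|_1\eta\le\eta,
\qquad \E[Nh(Y)^2]\le\eta .
\]
By the Cauchy--Schwarz inequality, the second estimate implies $\E[N|h(Y)|]\le\eta$. Convexity now yields
\begin{equation}\label{eq:L1}
\E|X|\le\E[N|X|]\le\eta.
\end{equation}
Next, (P), \eqref{eq:m3} and \eqref{eq:norms} give
\[
\E[|f(Y)|Z^2]\le\sum_x|f(x)|\,\E[\mathbf 1_{x\in Y}Z^2]\le\rho\|f\|_1(4+1)\le5 .
\]
Hence $\E[|X|Z^2]$ is at most the maximum in \eqref{eq:key}. Combining this with \eqref{eq:corr}, \eqref{eq:L1} and $\E[XZ]^2\le\E|X|\cdot\E[|X|Z^2]$ proves \eqref{eq:key}.

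Finally, suppose that $Y$ is $4$-balanced. Since $\|z\|_4^4\le4\|z\|_2^2$, the estimate \eqref{eq:m4} gives $\E Z^4\le7$. Also $\E h(Y)^2\le1$, so $\E[|h(Y)|Z^2]\le\sqrt7<5$.
\end{proof}

A derived design of a $4$-design need only be $3$-balanced. To control a fourth moment, we use all objects of $I$ together and compare with the design itself.

\begin{theorem}\label{thm:four}
Suppose that $\C$ has a dual $4$-design. If $I\subseteq[k]$ has cardinality $t$ with $1\le t\le n/(16\omega)$, then \eqref{eq:agg} holds.
\end{theorem}
\begin{proof}
We show that $\F_I$ has a fractional perfect matching. Lemma~\ref{lem:small} settles $t\le3$, so let $t\ge4$. Since also $\omega\ge4$, both $t$ and $\omega$ are at most $n/64$. With $U=[n]\setminus I$ and $r=\omega-1\ge3$, we have $\rho=r/|U|\le1/63$.

For a block $B$, put $L=|B\cap I|$ and $Y=B\setminus I$, so that $L=\omega-|Y|$. Write $\E_0$ and $\Pr_0$ for the uniform distribution on blocks. Then
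\[
\alpha:=\E_0L=\frac{t\omega}n\le\frac1{16},\qquad
\E_0[L(L-1)]=\frac{t(t-1)\omega(\omega-1)}{n(n-1)}\le\alpha^2 .
\]
Now choose $B$ with probability proportional to $L$, and write $\E$ and $\Pr$ for this distribution. Then $|Y|\le r$, and $Y\in\F_I$ when $|Y|=r$. For $T\subseteq U$,
\[
\Pr(T\subseteq Y)=\alpha^{-1}\sum_{i\in I}{\Pr}_0(T\cup\{i\}\subseteq B),
\]
so $Y$ is $3$-balanced. Moreover, $\eta=\E[L-1]\le\alpha$.

Suppose that there is no matching, and take $h,z$ from Lemma~\ref{lem:key}. Under the uniform distribution, $Y$ is $4$-balanced and $|Y|\le\omega$, with $|Y|\le r$ whenever $L\ne0$. By (P) and Lemma~\ref{lem:mom},
\[
\E_0[L^2h(Y)^2]\le\E_0L^2\le\alpha(1+\alpha),\qquad
\E_0[z(Y)^4]\le\frac{4\omega}r+\frac{3\omega^2}{r^2}\le\frac{32}3 .
\]
The Cauchy--Schwarz inequality gives
\[
\eta\,\E[|h(Y)|z(Y)^2]\le\E_0[L|h(Y)|z(Y)^2]\le\sqrt{\tfrac{32}3\alpha(1+\alpha)}\le\sqrt{17/24}<0.85 .
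\]
Also $5\eta\le5/16$. But the left-hand side of \eqref{eq:key} is at least $(47/48)^2(62/63)^2>0.92$, a contradiction.
\end{proof}

Further strength can be used to suppress the blocks that contain unwanted systematic servers. We weight each block by the square of a polynomial in the number of such servers. This is the idea of Selberg's sieve \cite{Selberg}; orthogonal polynomials serve a similar purpose under limited independence in \cite{BGP}.

\begin{theorem}\label{thm:five}
Suppose that $\C$ has a dual $\tau$-design with $\tau\ge5$. Put $m=\lfloor(\tau-3)/2\rfloor$ and $\theta=\gamma m$, where $\gamma=1/8$. If $I\subseteq[k]$ has cardinality $t$ with
\begin{equation}\label{eq:five}
1\le t\le1+\frac{\theta(n-\omega+1)}{\omega-1+\theta},
\end{equation}
then $\Lambda_I=D_I$, and \eqref{eq:agg} holds. The same is true for any $\gamma\in(0,1)$ once $\tau$ exceeds a constant depending only on $\gamma$.
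\end{theorem}
\begin{proof}
Fix $i\in J\subseteq I$, define $v,r,S,s,U$ as in the proof of Theorem~\ref{thm:three}, and put $u=|U|=v-s$. Again it suffices to find a fractional perfect matching of $\F_{J,i}$. Condition \eqref{eq:five} gives
\begin{equation}\label{eq:theta}
s\le v-r\qquad\text{and}\qquad sr\le\theta(u-r+1).
\end{equation}
By Lemma~\ref{lem:small}, we may assume that $s\ge\tau-1>2m$. Then $u-r+1>2r/\gamma$. Thus $\rho=r/u\le1/3$, and $\rho\le1/17$ if $\gamma=1/8$. Note also that $r\ge4$.

Let $B$ be a uniform block of the derived design at $i$, which has strength $\tau-1\ge2m+2$, and write $\E_0$ for the expectation. Put $N=|B\cap S|$ and $Y=B\setminus S$. By (P), the moments of $N$ up to order $\tau-1$ are those of the distribution $\pi(j)=\binom sj\binom u{r-j}/\binom vr$. By \eqref{eq:theta}, we have $\pi(0)>0$ and, for $0\le j<\min\{r,s\}$,
\[
\frac{\pi(j+1)}{\pi(j)}=\frac{(s-j)(r-j)}{(j+1)(u-r+j+1)}\le\frac\theta{j+1}.
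\]
Hence $\pi(j)\le\pi(0)\theta^j/j!$ for all $j\ge0$.

Let $\ell=m-1$. The Charlier polynomial $C_\ell(x)=\sum_{a=0}^\ell\binom\ell a\binom xa a!\,(-\theta)^{-a}$ satisfies
\[
\sum_{x\ge0}\frac{\theta^x}{x!}C_\ell(x)^2=e^\theta\,\ell!\,\theta^{-\ell};
\]
see \cite[Sec.~9.14]{KLS}. Put $Q(x)=C_\ell(x-1)$, so that $Q(0)=\ell!\,\theta^{-\ell}\sum_{a=0}^\ell\theta^a/a!$. Then
\[
\E_0[Q(N)^2]\ge\pi(0)Q(0)^2>0,\qquad
\E_0[NQ(N)^2]\le\pi(0)\sum_{j\ge1}\frac{\theta^j}{(j-1)!}C_\ell(j-1)^2=\pi(0)\,\theta e^\theta\,\ell!\,\theta^{-\ell}.
\]

Now choose $B$ with probability proportional to $Q(N)^2$. For $T\subseteq U$ with $|T|\le4$, the function $Q(N)^2\mathbf 1_{T\subseteq B}$ has degree at most $2m+2$. By (P), its uniform expectation depends only on $|T|$. So $Y$ is $4$-balanced under the new distribution. Also $N=r-|Y|$, and $Y\in\F_{J,i}$ when $N=0$.

Markov's inequality for a Poisson variable of mean $\theta$ gives $e^{-\theta}\sum_{a<m}\theta^a/a!\ge1-\gamma$. Together with $m!\ge\sqrt{2\pi m}\,(m/e)^m$, this yields
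\[
\eta=\frac{\E_0[NQ(N)^2]}{\E_0[Q(N)^2]}
\le\frac{e^{-\theta}\theta^m/(m-1)!}{\big(e^{-\theta}\sum_{a<m}\theta^a/a!\big)^2}
\le\frac{0.4\sqrt m\,(\gamma e^{1-\gamma})^m}{(1-\gamma)^2}.
\]
If $\gamma=1/8$, then $\gamma e^{1-\gamma}<0.3$. Since $\sqrt m\,(0.3)^m\le0.3$, we get $\eta<0.16$, and
\[
(1-\eta/r)^2(1-\rho)^2\ge(0.96)^2(16/17)^2>0.81>5\eta .
\]
For any $\gamma\in(0,1)$ we have $\gamma e^{1-\gamma}<1$, so $\eta\le1/20$ once $m$ is large in terms of $\gamma$. Then
\[
(1-\eta/r)^2(1-\rho)^2\ge(79/80)^2(2/3)^2>0.4>5\eta .
\]
In both cases, Lemma~\ref{lem:key} shows that the matching exists.
\end{proof}

\begin{corollary}\label{cor:all}
If $\C$ has a dual $\tau$-design with $\tau\ge4$, then \eqref{eq:agg} holds for every $I\subseteq[k]$ of cardinality $t$ with $1\le t\le\min\{\tau n/(128\omega),\,n-\omega+1\}$.
\end{corollary}
\begin{proof}
For $\tau\le8$, use Theorem~\ref{thm:four}. If $n\le2\omega$, then $t\le\tau-1$, and Lemmas~\ref{lem:small} and~\ref{lem:crit} apply. In the remaining case, $\theta=m/8$ satisfies $\theta\ge\tau/32$ and $\omega-1+\theta\le2\omega$, while $n-\omega+1\ge n/2$. Hence \eqref{eq:five} holds.
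\end{proof}

The matchings above were found without using that the blocks come from a code. We next show how far such arguments can go.

\begin{theorem}\label{thm:sharp}
In each of the following cases, there are a $\tau$-design on $n$ points with block size $\omega$, possibly with repeated blocks, and a $t$-set $I$ such that $\F_I$ has no fractional perfect matching.
\begin{enumerate}
\item[(a)] $\tau=3$, $\omega\ge4$, $n=(\omega-2)(b-1)+2$ for an integer $b\ge\omega$, and $t$ is the least positive integer violating \eqref{eq:three}.
\item[(b)] $2\le\tau<\omega$ and $\tau n/(\omega-1)\le t\le n-\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Split the points into a set $H$ of size $b$ and a set $H'$ of size $c=(\omega-3)(b-1)+1\ge\omega$. Start with all $\omega$-sets that meet $H$ in exactly two points. A triple with two points in $H$ lies in $\binom{c-1}{\omega-3}$ of them. A triple with one point in $H$ lies in $(b-1)\binom{c-2}{\omega-4}$ of them. These numbers are equal; call their value $\nu$. A triple in $H$ lies in none, and a triple in $H'$ lies in
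\[
\binom b2\binom{c-3}{\omega-5}=\nu\,\frac{b(\omega-4)}{2(c-2)}\le\nu
\]
of them. Add all $\omega$-subsets of $H$ and all $\omega$-subsets of $H'$, with nonnegative rational weights that raise these last two counts to $\nu$. Clearing denominators gives a $3$-design in which no block meets $H$ in exactly one point.

We have $(n-\omega)/(\omega-2)^2=(b-2)/(\omega-2)$, so $t\le b$. Take $I\subseteq H$. Every member of $\F_I$ meets $H\setminus I$, so a fractional perfect matching would force $(n-t)/(\omega-1)\le b-t$. This rearranges to $t\le1+(b-2)/(\omega-2)$, contrary to the choice of $t$.

(b) Here $t\ge\tau+1$. Fix a $t$-set $I$ and let $\pi(j)=\binom tj\binom{n-t}{\omega-j}/\binom n\omega$, which is positive for $0\le j\le\tau+1$. Put $a_j=\pi(j)/\binom{\tau+1}j$. For $1\le j\le\tau$,
\[
\frac{a_{j+1}}{a_j}=\frac{t-j}{n-t-\omega+j+1}\cdot\frac{\omega-j}{\tau+1-j}
\ge\frac{t-\tau}{n-\omega+1}\cdot\frac{\omega-1}\tau\ge1 .
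\]
Hence $\pi'(j)=\pi(j)+(-1)^j\binom{\tau+1}ja_1$ is nonnegative, and $\pi'(1)=0$. A finite difference of order $\tau+1$ annihilates polynomials of degree at most $\tau$. So $\pi'$ is a probability distribution with the same first $\tau$ moments as $\pi$.

Choose $j$ according to $\pi'$, and then choose a uniform $\omega$-set $B$ with $|B\cap I|=j$. If a $\tau$-set $T$ has $a$ points in $I$, then
\[
\Pr(T\subseteq B\mid j)=\frac{\binom ja\binom{\omega-j}{\tau-a}}{\binom ta\binom{n-t}{\tau-a}},
\]
a polynomial of degree $\tau$ in $j$. Thus $\Pr(T\subseteq B)$ is the same as for a uniform $\omega$-set. Clearing denominators gives a $\tau$-design for which $\F_I$ is empty.
\end{proof}

\begin{remark}
Let $\tau\to\infty$ with $\tau=o(\omega)$ and $\omega=o(n)$. The proof of Theorem~\ref{thm:five} supplies the matching in every $\tau$-design for $t\le(\frac12-o(1))\tau n/\omega$. By Theorem~\ref{thm:sharp}(b), it can fail for $t=(1+o(1))\tau n/\omega$. In this regime, the threshold is therefore determined within a factor $2+o(1)$.
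\end{remark}

The following examples show that two features of Theorem~\ref{thm:three} are necessary even for codes.

\begin{example}\label{ex:simplex}
Strength two does not suffice for any $t\ge2$, however long the code is. For $k\ge3$, the binary simplex code has $n=2^k-1$, $\omega=3$ and a dual $2$-design. Every recovery set contains a column of odd weight, which gives the known bound $\sum_i\lambda_i\le(n+1)/2$ \cite{Aktas}. The right-hand side of \eqref{eq:agg} is $(n+t)/2$.
\end{example}

\begin{example}\label{ex:inv}
For a prime power $\delta\ge4$, Liu \emph{et al.} \cite{Liu} give a code with $n=\delta^2+1$ and $\omega=\delta+1$ whose minimum-weight dual supports form a $3$-$(n,\omega,1)$ design. The derived design at a point $i$ is an affine plane of order $\delta$. Choose noncollinear points $a,b,c$ in this plane, and put $I=\{i,a,b,c\}$. Since $4<\omega$, these four columns are independent. After reordering coordinates, we may choose a systematic generator matrix with $I\subseteq[k]$.

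Let $P$ be the line through $b$ and $c$, and let $P'$ be its parallel through $a$. A line avoiding $a,b,c$ either misses both $P\setminus\{b,c\}$ and $P'\setminus\{a\}$ or meets each of them once. These sets have different sizes, so $\F_{I,i}$ has no fractional perfect matching. By Lemma~\ref{lem:crit}(c), $\Lambda_I\ne D_I$. Letting $\delta\to\infty$, we see that a dual $3$-design cannot guarantee $\Lambda_I=D_I$ for all $t$ up to order $n/\omega^{2-\varepsilon}$, for any $\varepsilon>0$.
\end{example}

\section{Applications: Codes Whose Entire Region Is Determined}\label{sec:app}
By Theorem~\ref{thm:three}, a systematic code with a dual $3$-design satisfies $\Lambda=D_{[k]}$ as soon as
\begin{equation}\label{eq:app}
n\ge\omega+(k-1)(\omega-2)^2 .
\end{equation}
In that case, the region does not depend on which information set is stored uncoded. We apply this criterion to four families. Table~\ref{tab} collects the results.

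\begin{enumerate}
\item[(I)] \textbf{Duals of antiprimitive BCH codes.} Let $\delta\ge3$ be a prime power and $m\ge2$. The narrow-sense BCH code of length $\delta^m+1$ and designed distance $\delta$ over $\mathbb F_{\delta^m}$ has codimension $2\delta-2$. Its minimum-weight supports form a $3$-$(\delta^m+1,\delta+1,1)$ design \cite{Liu}. For the dual of this code, \eqref{eq:app} reads $\delta^m-\delta\ge(2\delta-3)(\delta-1)^2$. This holds for all $m\ge4$, and for $m=3$ when $\delta\le5$. The case $\delta=3$ gives the near-MDS codes of \cite{Ding}.

\item[(II)] \textbf{Duals of extended double-error-correcting BCH codes.} For odd $m\ge5$, these binary $[2^m,2m+1]$ codes have $\omega=6$ and a dual $3$-design \cite{DingLi}. Theorem~\ref{thm:three} covers every $t\le2^{m-4}$, and hence all objects when $m\ge9$.

\item[(III)] \textbf{Near-MDS codes of dimension six.} For odd $m\ge5$, Tang and Ding \cite{Tang} constructed $[2^m+1,6,2^m-5]$ codes over $\mathbb F_{2^m}$ with $\omega=6$ and a dual $4$-design. Condition \eqref{eq:app} is $n\ge86$, which holds for $m\ge7$.

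\item[(IV)] \textbf{Ovoid codes.} Take as columns the $q^2+1$ points of an elliptic quadric in $\mathrm{PG}(3,q)$, where $q\ge3$. No three of these points are collinear, and the plane through any three contains $q+1$ of them. So $\omega=4$, and the coplanar quadruples form a $3$-$(q^2+1,4,q-2)$ design. Condition \eqref{eq:app} is $n\ge16$, which holds for $q\ge4$.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccccc}
\hline
Family & $[n,k]$ & $d^\perp$ & Objects covered by \eqref{eq:old} & $\Lambda=D_{[k]}$ holds for & $(\sum_{i\in[k]}\lambda_i)^*$\\
\hline
(I) & $[\delta^m+1,\,2\delta-2]$ & $\delta+1$ & $2$ & $m\ge4$, or $m=3$ and $\delta\le5$ & $\delta^{m-1}+2\delta-4+3/\delta$\\
(II) & $[2^m,\,2m+1]$ & $6$ & $2$ & odd $m\ge9$ & $(2^m+8m+4)/5$\\
(III) & $[2^m+1,\,6]$ & $6$ & $3$ & odd $m\ge7$ & $(2^m+25)/5$\\
(IV) & $[q^2+1,\,4]$ & $4$ & $2$ & $q\ge4$ & $(q^2+9)/3$\\
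\hline
\end{tabular}
\caption{Systematic codes whose SRR is the polytope \eqref{eq:DDB}. The last column applies under the conditions in the preceding column.}\label{tab}
\end{table}

\section{Conclusion and Future Work}\label{sec:concl}
For systematic codes with a dual design of strength at least three, the strength does not limit the number of objects whose aggregate rate meets the dual distance bound. Strength three handles about $n/(d^\perp)^2$ objects and determines the entire SRR of sufficiently long codes. Strength $\tau\ge4$ handles a constant multiple of $\tau n/d^\perp$ objects, subject to $t\le n-d^\perp+1$.

Several questions remain. We do not know whether the ranges for the aggregate rate can be enlarged by using the linear structure of the code as well as the design. For strength four, Theorem~\ref{thm:four} gives only the aggregate rate, and the largest range in which $\Lambda_I=D_I$ is guaranteed is not determined here. Finally, Example~\ref{ex:inv} shows that the length required in Theorem~\ref{thm:long} must be at least quadratic in $d^\perp$ for infinitely many $d^\perp$, which leaves a wide gap to the bound that we prove.

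\end{document}
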